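# How Many Probes Matter? Tight Bounds for Finite Identification under Bounded Adversarial Answer Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner identifies one of $M$ hypotheses with probes from a declared alphabet while up to $e$ answers are false. We ask how much of the alphabet must be kept if one sub-alphabet is to remain optimal, or nearly so, at every error budget. We determine the worst case up to a constant factor in the exponent. For binary probes, preserving the optimum exactly takes $2^{\Theta(M)}$ probes. Preserving it up to an additive term independent of $e$ takes $M^{\Theta(\log M)}$, and allowing a further factor $1+\varepsilon$ lowers this to $M^{\Theta(\log(1/\varepsilon))}$. A third answer value changes the last two bounds to $2^{\Theta(M)}$ and $M^{\Theta(1/\varepsilon^2)}$. For binary probes and fixed $\varepsilon$, polynomially many probes also achieve the factor $1+\varepsilon$ with no additive term. The upper bounds use a branching form of entropy projection, and the quasi-polynomial lower bound uses finite projective spaces.

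**Keywords:** exact learning, adversarial errors, query complexity, sparsification, liar games

## 1 Introduction

A learner searching a finite set of hypotheses may be offered far more probes than it needs. If all answers are true, an optimal decision tree on $M$ hypotheses uses at most $M-1$ of them. If some answers may be false, as in the Rényi–Ulam game [2], the optimal tree changes with the error budget, and so may the probes it uses.

Lex [1] studies this game for an arbitrary declared alphabet and gives certificates of optimality that cover all budgets at once. The certified learner only repeats the probes of one noiseless tree. Whenever such a certificate exists, therefore, *the same $M-1$ probes are optimal at every budget*. That paper also shows that adding or removing probes can change the optimum [1, Example 2 and Section 11.1].

This suggests a question about all tables: how many of the declared probes can matter? Merging probes with equal partitions [1, Corollary 24] leaves up to $2^{M-1}-1$ nonconstant binary probes. We know of no better general bound, or earlier study of the question.

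### 1.1 Contributions

Table 1 gives the answer. First, we show that every binary alphabet can be cut to quasi-polynomial size at bounded additive cost, and to polynomial size at multiplicative cost $1+\varepsilon$. Second, we prove matching lower bounds, including the dependence on the number of queries needed per error. Third, we show that the quasi-polynomial bound becomes exponential if either a third answer is allowed or exact equality is required.

**Table 1** Worst-case number of probes that must be kept, over tables with at most $M$ classes. Each guarantee holds for all $e\ge0$, with $C$ independent of $e$. The first row assumes $1/M\le\varepsilon\le1/2$ for binary probes and $M^{-c_0}\le\varepsilon\le1/8$ for ternary probes, where $c_0>0$ is absolute.

| Cost with the kept probes | Binary probes | Ternary probes |
|---|---|---|
| at most $(1+\varepsilon)\mathrm{OPT}(e)+C$ | $M^{\Theta(\log(1/\varepsilon))}$ | $M^{\Theta(1/\varepsilon^2)}$ |
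| at most $\mathrm{OPT}(e)+C$ | $M^{\Theta(\log M)}$ | $2^{\Theta(M)}$ |
| exactly $\mathrm{OPT}(e)$ | $2^{\Theta(M)}$ | $2^{\Theta(M)}$ |

The closest precedent is the work of Dagan et al. [3] on small question sets that match Huffman codes; Section 8 compares the two problems. Section 3 assembles standard arguments, and we claim no novelty for it. The new results are in Sections 4–7.

## 2 Sub-Alphabets for Every Budget

### 2.1 Tables and the Game

We use the model of [1]. A *behaviour table* $A$ assigns an output to each probe $q\in\mathcal Q$ on each class $c\in\mathcal C$. Both sets are finite, and $M=|\mathcal C|\ge3$. A probe partitions $\mathcal C$ into *blocks* of equal output. The table is *binary* or *ternary* if every probe has at most two or three blocks, respectively.

An alphabet *separates* if every two classes lie in different blocks of one of its probes. We assume that $\mathcal Q$ separates. By successive refinement, at most $M-1$ of its probes already do.

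A deterministic learner asks probes adaptively, with repetition allowed. Each answer is a block, and at most $e$ answers exclude the hidden target. An answer matching no class would be false for every target, so the learner could replace it by any block. Let $\mathrm{OPT}_{\mathcal R}(e)$ be the least worst-case number of queries needed to identify the target using $\mathcal R\subseteq\mathcal Q$. It is infinite if $\mathcal R$ does not separate.

Equivalently, each class starts with $x(c)=e+1$ *lives*. An answer takes one life from every live class outside its block, and the game ends when at most one class is live. For a separating alphabet, the value of a state $x$ with at least two live classes satisfies

$$\max_c x(c)\le \mathrm{val}(x)\le\sum_c x(c)-1. \tag{1}$$

For the lower bound, answer truthfully for a live class other than a chosen maximiser. For the upper bound, always separate two live classes.

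### 2.2 Cores

**Definition 1** (Cores) For $\varepsilon\ge0$, a set $\mathcal R\subseteq\mathcal Q$ is an *$\varepsilon$-core* if

$$\sup_{e\ge0}\big[\mathrm{OPT}_{\mathcal R}(e)-(1+\varepsilon)\mathrm{OPT}_{\mathcal Q}(e)\big]<\infty .$$

It is an *exact core* if $\mathrm{OPT}_{\mathcal R}(e)=\mathrm{OPT}_{\mathcal Q}(e)$ for every $e\ge0$. We write $\kappa_\varepsilon(A)$ for the least size of an $\varepsilon$-core.

Constants in $O$, $\Omega$ and $\Theta$ are absolute, and $1/0=\infty$.

## 3 The Cost per Error

### 3.1 Cuts and Slopes

**Definition 2** (Slope) For a probability distribution $w$ on $\mathcal C$, put $\mathrm{cut}_q(w)=1-\max_\beta w(\beta)$, where $\beta$ ranges over the blocks of $q$. Define

$$\gamma(\mathcal R)=\min_w\max\Big\{\max_c w(c),\ \max_{q\in\mathcal R}\mathrm{cut}_q(w)\Big\}.$$

The *slope* of $\mathcal R$ is $\rho(\mathcal R)=1/\gamma(\mathcal R)$. Without an argument, $\gamma$ and $\rho$ refer to $\mathcal Q$.

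Always $\rho\le M$. Uniform distributions on two and on three classes show that $\rho\ge2$ in general and $\rho\ge3$ for binary tables.

**Lemma 3** (Potential bound) *Fix a separating alphabet and a real function $\Psi$ on states. Suppose that $\Psi(x)\le\max_c x(c)$ whenever at most one class is live. Suppose also that, at every state, every probe has an answer lowering $\Psi$ by at most one. Then $\mathrm{val}(x)\ge\Psi(x)-1$ whenever at least two classes are live.*

**Lemma 4** (Sparse cover) *Choose a block $f(q)$ of each $q\in\mathcal R$. There is a function $z:\mathcal R\cup\mathcal C\to[0,1]$, with at most $M$ nonzero values and total at most $\rho(\mathcal R)$, such that*

$$z(c)+\sum_{q:\,c\notin f(q)}z(q)\ge1\qquad\text{for every }c\in\mathcal C. \tag{2}$$

**Proposition 5** (Cost per error) *For separating $\mathcal R$, every $e\ge0$ and every $\varepsilon>0$,*

$$\rho(\mathcal R)(e+1)-1\le\mathrm{OPT}_{\mathcal R}(e)\le\rho(\mathcal R)(e+2)+2|\mathcal R|, \tag{3}$$

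$$\mathrm{OPT}_{\mathcal R}(e)\le\big\lceil(1+\varepsilon)\rho(\mathcal R)(e+1+\varepsilon^{-1}\ln M)\big\rceil. \tag{4}$$

Appendix A proves these three statements. By (3), the core property can be tested without reference to the game.

**Corollary 6** (Core criterion) *A set $\mathcal R$ is an $\varepsilon$-core if and only if it separates and $\gamma(\mathcal R)\ge\gamma/(1+\varepsilon)$.*

### 3.2 A Worked Example

*Example 1* (All binary probes) Let $\mathcal Q$ contain every bipartition, and order the classes. If each class has mass below $1/3$, the first prefix of mass at least $1/3$ has mass below $2/3$. The $M-1$ prefix probes therefore attain $\gamma=1/3$, the classical limit for binary search with lies [6], and form a $0$-core. Large cores must come from restricted alphabets.

## 4 Constructing Small Cores

### 4.1 A Tree of Entropy Projections

Fix $0<\theta<1/2$. Call a distribution $w$ *bad* for $\mathcal R$ if every class mass and every cut by a probe of $\mathcal R$ is below $\theta$. Thus $\gamma(\mathcal R)\ge\theta$ exactly when no distribution is bad.

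We maintain a guess $u$ for an unknown bad distribution and branch on which block it favours. Each branch corrects $u$ by an entropy projection, as in boosting [9]. For $0<s<1-\theta$, define

$$\Delta(s)=(1-\theta)\ln\frac{1-\theta}{s}+\theta\ln\frac{\theta}{1-s}=\int_s^{1-\theta}\frac{1-\theta-y}{y(1-y)}\,dy .$$

**Lemma 7** (Projection tree) *Let $K,\Delta_0>0$. Suppose that each distribution $u$ of full support has a set $B(u)$ of at most $M$ probes and a family $\mathcal F(u)$ of nonempty sets of classes such that:*

1. *every $w$ bad for $B(u)$ has $w(S)>1-\theta$ for some $S\in\mathcal F(u)$;*
2. *every $S\in\mathcal F(u)$ has $u(S)<1-\theta$ and $\Delta(u(S))\ge\Delta_0$;*
3. *$\sum_{S\in\mathcal F(u)}\exp(-K\Delta(u(S)))\le1$.*

*Then some $\mathcal R$ of size at most $M^{K+1}(1+\Delta_0^{-1}\ln M)$ has $\gamma(\mathcal R)\ge\theta$.*

*Proof* Build a tree whose nodes carry a distribution $u$ and a score $h$. The root is uniform and has score zero. A node with $h\le\ln M$ is *expanded*: for each $S\in\mathcal F(u)$ it receives a child with score $h+\Delta(u(S))$. The child's distribution $u_S$ rescales $u$ on $S$ and on its complement so that $u_S(S)=1-\theta$. Let $\mathcal R$ be the union of $B(u)$ over expanded nodes.

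By condition 3, the values $\exp(-Kh)$ at any one depth sum to at most one. Each depth therefore has at most $M^K$ expanded nodes. By condition 2, an expanded node has depth at most $\Delta_0^{-1}\ln M$. This gives the size bound.

Suppose $w$ is bad for $\mathcal R$. From each expanded node, follow a child with $w(S)>1-\theta$. With $D$ denoting relative entropy,

$$D(w\|u)-D(w\|u_S)=w(S)\ln\frac{1-\theta}{u(S)}+(1-w(S))\ln\frac{\theta}{1-u(S)}\ge\Delta(u(S)),$$

because the middle expression increases with $w(S)$. Hence $0\le D(w\|u)\le\ln M-h$ along the path. The path eventually reaches $h>\ln M$, a contradiction. $\square$

We need three estimates. The integral gives $\Delta(1-p)\ge(p-\theta)^2/(2p)$, so

$$\Delta(1-p)\ge\eta^2p/8\qquad\text{if }(1+\eta)\theta\le p<1\text{ and }0<\eta\le1. \tag{5}$$

Now let $s\le1/2$. The integral decreases with $\theta$. Comparison with $\theta=1/3$ gives

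$$\Delta(s)\ge\frac13\ln\frac{4}{27s^2(1-s)}\ge\frac13\ln\frac{16}{27s}\ge\frac1{15}\ln\frac1s\qquad\text{if }\theta\le\frac13, \tag{6}$$

using $2^{4/5}>27/16$. For $0<\varepsilon\le1$, the bound $y(1-y)\le1/4$ and comparison with $\theta=1/2$ give

$$\Delta(s)\ge\max\Big\{\frac{\varepsilon^2}8,\ \frac12\ln\frac1{4s}\Big\}\ge\frac{\varepsilon^2}{24}\ln\frac1s\qquad\text{if }\theta\le\frac12-\frac\varepsilon4. \tag{7}$$

In the last step, use the first term for $s\ge1/16$ and the second otherwise.

### 4.2 The Upper Bounds

**Theorem 8** (Small cores) *Let $A$ be any table.*

1. *If $\rho\ge3$, in particular if $A$ is binary, then for $0\le\varepsilon\le1$,*
$$\kappa_\varepsilon(A)\le M^{O(1+t)},\qquad t=\log_\rho\min\{M,1/\varepsilon\}.$$
2. *For $0<\varepsilon\le1$ and any slope, $\kappa_\varepsilon(A)\le M^{O(1/\varepsilon^2)}$.*

*Proof* We apply Lemma 7 with $\theta=\gamma/(1+\varepsilon)$ and then add at most $M-1$ separating probes. Corollary 6 shows that the result is an $\varepsilon$-core.

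Given $u$, let $p$ be the largest of its class masses and cuts over $\mathcal Q$. Then $p\ge\gamma\ge1/M$. The *simple step* is as follows.

- If $p=u(c)$ for a class $c$, take $B(u)=\emptyset$ and $\mathcal F(u)=\{\mathcal C\setminus\{c\}\}$.
- Otherwise take a probe $q$ of cut $p$, put $B(u)=\{q\}$, and let $\mathcal F(u)$ be its blocks.

Condition 1 holds by the definition of badness. One member of $\mathcal F(u)$ has mass $1-p$. The others have masses $s_i\le\min\{p,1/2\}$, with sum at most $p$. All these masses are below $1-\theta$ when $p>\theta$.

*Part 2.* Here $\theta\le1/2-\varepsilon/4$. Always take the simple step, and put $K=48/\varepsilon^2$. By (5) and (7), the sum in condition 3 is at most

$$\exp(-6p)+\sum_i s_i^2\le(1-p/2)+p/2=1.$$

Condition 2 holds with $\Delta_0=\varepsilon^2/(8M)$.

*Part 1 for $\varepsilon\ge1/M$.* Always take the simple step, and put $K=75+60t$. By (6), the sets of mass $s_i$ contribute at most

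$$\sum_i s_i^{5+4t}\le\frac p{16}\min\{p,1/2\}^{4t}. \tag{8}$$

If $p\ge2\gamma$, put $\eta=1$. Otherwise put $\eta=\varepsilon$ and note that

$$\min\{p,1/2\}\le\sqrt{p/2}\le\rho^{-1/2}. \tag{9}$$

In both cases (8) is at most $\eta^2p/16$. By (5), the remaining set contributes at most $\exp(-\eta^2p/8)\le1-\eta^2p/16$. This proves condition 3. Condition 2 holds with $\Delta_0=1/(8M^3)$.

*Part 1 for $\varepsilon<1/M$.* It suffices to treat $\varepsilon=0$, so $\theta=\gamma$ and $t=\log_\rho M$. Keep the formulas for $K$ and $\Delta_0$. If $p\ge2\gamma$, the simple step works as before.

If $p<2\gamma$, let $f(q)$ be a $u$-heaviest block of each $q\in\mathcal Q$, and take $z$ from Lemma 4. Let $B(u)$ be the probes in the support of $z$. Let $\mathcal F(u)$ contain, for each $q\in B(u)$, all its blocks other than $f(q)$.

Suppose $w$ is bad for $B(u)$. Averaging (2) gives

$$\sum_c z(c)w(c)+\sum_{q\in B(u)}z(q)\big(1-w(f(q))\big)\ge1 .$$

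The total of $z$ is at most $1/\gamma$, and each $w(c)<\gamma$. Hence some $q\in B(u)$ has $w(f(q))\le1-\gamma$. Since $\mathrm{cut}_q(w)<\gamma$, another block of $q$ has mass above $1-\gamma$. This is condition 1.

Every probe has $u$-cut at most $p$. By (8) and (9), each of the at most $M$ probes in $B(u)$ contributes at most $\rho^{-2t}=M^{-2}$ to condition 3. Condition 2 follows from (6). $\square$

### 4.3 Removing the Additive Term

An $\varepsilon$-core need not be good at small budgets. For binary tables, polynomially many further probes repair this.

**Theorem 9** (Purely multiplicative guarantee) *For $0<\varepsilon\le1/2$, every binary table has a sub-alphabet $\mathcal R$ of size $M^{O(\varepsilon^{-2}\log(1/\varepsilon))}$ such that*

$$\mathrm{OPT}_{\mathcal R}(e)\le(1+\varepsilon)\mathrm{OPT}_{\mathcal Q}(e)\qquad\text{for every }e\ge0.$$

*Proof sketch.* A core handles large budgets by (4). For each small budget we simulate an optimal tree, accepting unexpected answers only after confirmation by repetition. This confines the simulation to polynomially many paths. Appendix A.3 gives the full proof. $\square$

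## 5 A Matching Bound from Projective Spaces

A hyperplane that does not contain a subspace meets it in a fraction of its points that grows slightly with the dimension. We add probes that make up the deficit in low-dimensional subspaces. Each added probe helps only one subspace of the critical dimension.

**Theorem 10** (Projective tables) *Let $r\ge3$ be a prime power, let $2\le k<n$, and put $N_j=(r^j-1)/(r-1)$. There is a binary table with $N_n$ classes and slope $r+1/N_k$ for which*

$$\kappa_\varepsilon(A)\ge r^{k(n-k)}\qquad\text{whenever }0\le\varepsilon\le r^{-k-1}.$$

*Proof* The classes are the *points*, meaning the one-dimensional subspaces of $\mathbb F_r^n$. There is a membership probe for each hyperplane and for each set of points whose span has dimension at most $k$. Singletons separate the classes. Put

$$g_j=\frac{N_{j-1}}{N_j}=\frac1r\Big(1-\frac1{N_j}\Big),\qquad g=g_{k+1}<\frac1r\le\frac13 .$$

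*First, $\gamma\ge g$.* Suppose all class masses and cuts of $w$ are below $g$. Each hyperplane then has mass below $g$ or above $1-g$.

Let $L$ be the set of linear forms, including zero, whose kernels have mass above $1-g$. A linear combination of two members vanishes on mass above $1-2g>g$, so it also belongs to $L$. Thus $L$ is a subspace. Let $V$ be its common kernel; then $L$ consists exactly of the forms vanishing on $V$.

A uniform member of $L$ is nonzero at a given point outside $V$ with probability $1-1/r$. Averaging gives $(1-w(V))(1-1/r)<g$, so $w(V)>1/2$.

If $\dim V\le k$, add points of $V$ one at a time until their mass reaches $g$. The resulting set is a probe of mass in $[g,2g)$. Its cut is at least $g$, a contradiction.

If $j=\dim V>k$, choose a form uniformly outside $L$. Its restriction to $V$ is a uniform nonzero form. Its kernel therefore contains a given point of $V$ with probability $g_j\ge g$. It contains a given point outside $V$ with probability $1/r>g$. Some form outside $L$ thus has a kernel of mass at least $g$, again a contradiction.

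*Second, $\gamma\le g$.* Take the uniform distribution on the points of a $(k+1)$-dimensional subspace. Every probe set either contains that subspace or meets it inside a proper subspace. All cuts and class masses are therefore at most $g$. The slope is $1/g=r+1/N_k$.

*Finally, cores are large.* Let $U$ have dimension $k$, and suppose no probe set in $\mathcal R$ has span $U$. Every set in $\mathcal R$ then contains $U$ or meets it inside a proper subspace. The uniform distribution on the points of $U$ gives $\gamma(\mathcal R)\le g_k$. Here $k\ge2$ ensures that its class masses are also at most $g_k$. Moreover,

$$\frac{g_{k+1}}{g_k}=1+\frac{r^{k-1}}{N_{k-1}N_{k+1}}>1+r^{-k-1}.$$

By Corollary 6, an $\varepsilon$-core contains a set with span $U$ for every such $U$. There are at least $r^{k(n-k)}$ of these subspaces, as graphs of linear maps $\mathbb F_r^k\to\mathbb F_r^{n-k}$ show. $\square$

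For $r=3$ and $n=2k$, every $0$-core has more than $M^{(\log_3M)/4}$ probes.

**Corollary 11** (Tightness at every slope) *Let $3\le\rho_0\le M$ and $0\le\varepsilon\le1$. Over binary tables with at most $M$ classes and slope at least $\rho_0$,*

$$\max_A\kappa_\varepsilon(A)=M^{\Theta\left(1+\log_{\rho_0}\min\{M,1/\varepsilon\}\right)}.$$

*Proof* Theorem 8 gives the upper bound. Put $t=\log_{\rho_0}\min\{M,1/\varepsilon\}$. If $t<8$, take the $M$ singleton probes. Their slope is $M$, and separation needs $M-1$ of them.

Otherwise let $r$ be the least power of three with $r\ge\rho_0$, so $r\le\rho_0^2$. Put $k=\lfloor t/4\rfloor$ and $n=\lfloor\log_rM\rfloor$. Then $r^{2k}\le\min\{M,1/\varepsilon\}$, so $2k\le n$ and Theorem 10 applies. It gives at least $r^{kn/2}\ge M^{k/4}$ probes. $\square$

Taking $\rho_0=3$ proves the first two binary entries of Table 1.

## 6 The Effect of a Third Answer

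Estimate (6) used slope at least three. Ternary tables can have slope two, by the following observation. Suppose all class masses are below $1/2$, and $w(S)\le1/2<w(S\cup\{c\})$. Then the probe with blocks

$$S,\qquad\{c\},\qquad\mathcal C\setminus(S\cup\{c\}) \tag{10}$$

has cut at least $1/2$. Empty blocks are omitted.

### 6.1 Preserving the Slope

**Theorem 12** (Exponential ternary cores) *For every $k\ge1$, some ternary table with $4k+1$ classes has $\kappa_0(A)\ge2^k$.*

*Proof* We define a set $\mathcal C_k$ and a walk $W_k$ from $\emptyset$ to $\mathcal C_k$ that adds or removes one class per step. The set $\mathcal C_0$ has one class, and $W_0$ adds it. The set $\mathcal C_k$ extends $\mathcal C_{k-1}$ by four new classes $a_0,b_0,a_1,b_1$. The walk $W_k$ has three stages:

1. Add $a_0$, run $W_{k-1}$, and add $b_0$.
2. Remove the classes of $\mathcal C_{k-1}$ one at a time.
3. Add $a_1$, run $W_{k-1}$, and add $b_1$.

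For each step between sets $S$ and $S\cup\{c\}$, declare the probe (10). These probes separate, since every class is added at some step. For any distribution, some step takes the mass from at most $1/2$ to above $1/2$. Hence $\gamma=1/2$.

We construct $2^k$ integer weightings of total $3^k$. For each, exactly one step changes whether the current set holds a majority of the weight, and different weightings have different such steps. For $k=0$, use weight one.

Given a weighting of $\mathcal C_{k-1}$ and $i\in\{0,1\}$, give weight $3^{k-1}$ to each of $a_i,b_i$ and zero to the other new classes. A set containing both $a_i$ and $b_i$ is a majority, and a set containing neither is not. With only $a_i$ present, the status is that of the part in $\mathcal C_{k-1}$. The walk adds $a_i$ when that part is empty and adds $b_i$ when it is full. The only change is therefore the one inside the corresponding copy of $W_{k-1}$.

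Normalise one of these weightings. Its class masses are at most $1/3$. At a step with no change of status, either $S$ or $\mathcal C_k\setminus(S\cup\{c\})$ is a majority, so the cut is below $1/2$. Every $0$-core must therefore contain the probe of the exceptional step. $\square$

### 6.2 Approximating the Slope

The next table is built on a random covering code, a device also used for classical random access codes [10]. We use Hoeffding's inequality [11]: a sum of $m$ terms from an interval of length $b$, independent or sampled without replacement, deviates from its mean by at least $a$ in a given direction with probability at most $\exp(-2a^2/(mb^2))$.

**Theorem 13** (Ternary approximation) *There is an absolute $c_0>0$ such that, whenever $M^{-c_0}\le\varepsilon\le1/8$, some ternary table with at most $M$ classes has $\kappa_\varepsilon(A)\ge M^{\Omega(1/\varepsilon^2)}$.*

*Proof* Put

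$$j=\Big\lfloor\frac1{4\varepsilon}\Big\rfloor,\quad\delta=\frac1j,\quad\ell=\Big\lfloor\frac{\ln M}4\Big\rfloor,\quad n=2j^2\ell,\quad s=512nj^2 .$$

We have $2\le j\le M^{c_0}$ and $M\ge8^{1/c_0}$. For small enough $c_0$, it follows that

$$\exp(-\delta^2n/64)\le\delta/16,\qquad M\exp(-\delta^2n)/(n+1)\ge2s. \tag{11}$$

For $y\in\{\pm1\}^n$, let $H_y=\{c\in\{\pm1\}^n:\langle c,y\rangle>\delta n/2\}$. Call $v,y\in\{\pm1\}^n$ *far* if $\langle v,y\rangle\le n/4$.

*The classes.* Put $d=(1-\delta)n/2$, a positive integer. Let $\nu_v$ be uniform on the Hamming sphere of radius $d$ about $v$. Under $\nu_v$, each coordinate agrees with $v$ with probability $1/2+\delta/2$.

If $v,y$ are far, the mean of $\langle c,y\rangle$ under $\nu_v$ is $\delta\langle v,y\rangle\le\delta n/4$. Hoeffding's inequality for the $d$ flipped coordinates gives $\nu_v(H_y)\le\exp(-\delta^2n/64)$. Thus

$$G_{v,y,i}=\{c\notin H_y:c_i=v_i\}$$

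has $\nu_v$-mass at least $1/2+7\delta/16$ for every $i$.

Draw $M$ independent uniform points of the cube. A point lies on a given sphere with probability $\binom nd2^{-n}\ge\exp(-\delta^2n)/(n+1)$, by the standard entropy estimate. By (11) and the Chernoff bound, that sphere receives fewer than $s$ draws with probability at most $\exp(-s/4)$.

When the sphere about $v$ receives at least $s$ draws, the first $s$ are independent with law $\nu_v$. Let $w_v$ be their empirical distribution. For given far $v,y$ and given $i$, the inequality

$$w_v(G_{v,y,i})\ge1/2+3\delta/8 \tag{12}$$

fails with probability at most $\exp(-s\delta^2/128)=\exp(-4n)$. Since $2^n\exp(-s/4)+n4^n\exp(-4n)<1$, some outcome defines every $w_v$ and satisfies all these inequalities. Let $\mathcal C$ be its set of points.

*The probes.* For each $y$, declare two kinds of probes with label $y$:

- for each coordinate $i$, the probe that reports "in $H_y$" on $H_y$ and reports $c_i$ elsewhere;
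- every probe (10) with $S\cup\{c\}\subseteq H_y$.

If $c_i\ne c_i'$, the first kind with $y=-c$ separates $c$ from $c'$.

We claim that $\gamma\ge1/2-\delta/4$. Let $w$ have all class masses below $1/2$, and let $y$ be its coordinatewise majority. If $w(H_y)>1/2$, a probe of the second kind has cut at least $1/2$. Otherwise consider the first kind. The block in $H_y$ and the block disagreeing with $y_i$ each have mass at most $1/2$. A class outside $H_y$ agrees with $y$ on at most a fraction $1/2+\delta/4$ of the coordinates. For some $i$, the remaining block therefore has at most that mass. This proves the claim.

*The core.* Suppose every probe of $\mathcal R$ has a label far from some fixed $v$. A probe with label $y$ has a block containing $G_{v,y,i}\cap\mathcal C$ for some $i$. By (12), its cut under $w_v$ is at most $1/2-3\delta/8$. The same bound holds for each class mass, since a point on the sphere about $v$ lies outside $G_{v,-v,i}$ for some $i$. Hence

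$$\frac{\gamma}{\gamma(\mathcal R)}\ge\frac{1/2-\delta/4}{1/2-3\delta/8}>1+\frac\delta4\ge1+\varepsilon .$$

For every $v$, an $\varepsilon$-core must therefore use a label that is not far from $v$. By Hoeffding's inequality, one label serves at most a fraction $\exp(-n/32)$ of all $v$. The core has at least $\exp(n/32)=M^{\Omega(1/\varepsilon^2)}$ probes. $\square$

## 7 Exact Optimality at Every Budget

For binary tables, removing the last additive constant can require exponentially many probes. In the following table, the residue of the budget modulo $2^k$ selects a probe that saves one query.

**Theorem 14** (Exponential exact cores) *For every $k\ge1$, there is a binary table with at most $15k+8$ classes whose exact cores all have at least $2^k-2k-1$ probes.*

*Proof* Let $r$ be the odd member of $\{3k,3k+1\}$. The classes form disjoint sets $G,P,I$, where

$$G=\{a_i,a_i',a_i'':1\le i\le k\},\qquad |G\cup P|=4r+1,\qquad |I|=r+2.$$

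Write $U=G\cup P$. Define the *tiles*

$$X_i=\{a_i,a_i',a_{i+1}\},\qquad Y_i=\{a_i,a_i''\},\qquad Z_i=\{a_i',a_i''\},$$

omitting $a_{k+1}$ from $X_k$. Declare a membership probe for each of the following sets:

- every singleton;
- every *full set*, meaning an $r$-subset of $U$ whose part in $G$ is a possibly empty disjoint union of tiles;
- for each $\sigma\in\{0,1\}^k$, one *marked set* $S_\sigma\subseteq U$ of size $r-1$ whose part in $G$ is $\{a_i:\sigma_i=1\}$.

Define $\phi:U\to\mathbb Z/2^k\mathbb Z$ by $\phi(a_i)=\phi(a_i')=-\phi(a_i'')=(-2)^{i-1}$ and $\phi=0$ on $P$. Extend it additively to sets. It vanishes on tiles and hence on full sets. The residue $\phi(U)$ is odd, and the $2^k$ residues $\phi(S_\sigma)$ are distinct.

Fix $\sigma$ with $\phi(S_\sigma)\ne-\phi(c)$ for all $c\in U$. At least $2^k-2k-1$ choices qualify. By the Chinese remainder theorem, choose $n\ge2$ with

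$$n\equiv-1\pmod r,\qquad n\phi(U)\equiv\phi(S_\sigma)\pmod{2^k}.$$

Put $T=4n+(n+1)/r$, so that $n|U|=rT-1$. An *$n$-cover* is a multiset of probe sets containing each class of $U$ at least $n$ times.

*An $n$-cover of size at most $T$ must use $S_\sigma$.* Counting incidences leaves two possibilities. The first is $T$ full sets, with one class $c$ covered $n+1$ times and all others $n$ times. This gives $n\phi(U)+\phi(c)=0$, which we excluded. The second is one marked set and $T-1$ full sets, covering every class exactly $n$ times. The marked set then has residue $n\phi(U)$, so it is $S_\sigma$.

*An $n$-cover of size $T$ exists.* Put $m_0=0$ and $m_i=(n-\sigma_i-m_{i-1})/2$. Induction gives $0\le m_i\le n/2$. For $j\le k$, telescoping gives

$$-(-2)^jm_j=\sum_{i\le j}(-2)^{i-1}(n-\sigma_i)\equiv0\pmod{2^j},$$

so each $m_j$ is an integer. Take $m_i$ copies of each of $X_i,Y_i$, and $n-m_i$ copies of $Z_i$. Together with $S_\sigma$, they cover each class of $G$ exactly $n$ times.

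The tiles fall into four families of pairwise disjoint sets: odd-indexed $X_i$, even-indexed $X_i$, all $Y_i$, and all $Z_i$. The copies from each family fit into $n$ disjoint unions. Add empty sets to obtain $T-1\ge4n$ sets, each of size at most $3k\le r$.

Order $P$ cyclically with $S_\sigma\cap P$ first. Continuing around this order, fill each of the $T-1$ sets to size $r$. No set repeats a class, since $|P|\ge r$. Including $S_\sigma$, the number of places filled from $P$ is $rT-1-3kn=n|P|$. Each class of $P$ is thus covered $n$ times.

*The cost without $S_\sigma$.* Set $e=n-1$ and $\mathcal R=\mathcal Q\setminus\{S_\sigma\}$. Let $\Psi(x)$ be the least number of sets from $\mathcal R$, with repetition, covering each class $c$ at least $x(c)$ times. The answer "no" lowers $\Psi$ by at most one, and singletons give the other hypothesis of Lemma 3. Classes of $I$ occur only in singletons. Therefore

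$$\mathrm{OPT}_{\mathcal R}(e)\ge(T+1)+(r+2)n-1.$$

*The cost with $S_\sigma$.* Process the $T$ sets of the cover in order. Repeat each until "no" outnumbers "yes" in its phase. Interrupt this procedure if the total number $j$ of "yes" answers reaches $n$.

Without interruption, the procedure uses $T+2j$ queries and eliminates $U$. Each class of $I$ has $n-j$ lives left. By (1), at most $(r+2)(n-j)-1$ further queries are needed.

At an interruption, at most $T-1+2n$ queries have been asked. A class outside the current set is contradicted by each "yes" in the current phase and by one member of each earlier yes/no pair. It is therefore eliminated. At most $rn$ lives remain, so at most $rn$ further queries suffice.

In both cases the total is at most $T+(r+2)n-1<\mathrm{OPT}_{\mathcal R}(e)$. Every exact core contains $S_\sigma$. $\square$

Keeping one probe per partition gives an exact core of size at most $2^M$ for binary tables and $3^M$ for ternary tables. Every exact core is a $0$-core. Together with Theorems 8 and 12–14, these facts complete Table 1.

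## 8 Related Work

*Small sets of questions.* Dagan et al. [3] show that $1.25^{M+o(M)}$ binary questions can match Huffman coding for every prior, and that this is tight for infinitely many $M$. Polynomially many suffice for any fixed positive slack. Filmus and Mehalel [4] determine the exponential rate for every $M$ and also treat more answer values. Those papers concern noiseless expected cost and start from the set of all questions. We start from an arbitrary alphabet and preserve worst-case cost across error budgets. By Example 1, the complete binary alphabet is an easy instance for $0$-cores.

*Non-adaptive sparsification.* The bound of $M-1$ separating probes is Bondy's theorem [12]. The non-adaptive linear program of [1, Proposition 35] has $\binom M2$ constraints. Rounding up a basic solution preserves the non-adaptive optimum to within an additive constant using at most $\binom M2$ probes. The superpolynomial bounds of Theorems 10 and 12 are thus effects of adaptivity.

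*Query-based learning.* Extended teaching dimension and related splitting parameters bound the noiseless cost of exact learning [13, 14]. Arunachalam et al. [5] introduce fractional versions and show that they are reciprocal up to constant factors. Definition 2 and Lemma 4 are variants of these notions, normalised to give the exact slope. The relative-entropy step in Lemma 7 is standard in boosting [9], and the count of nodes is a Kraft-type argument.

## 9 Limitations

The bounds are worst-case, and we have not optimised the constants in their exponents. They count distinct probes, so they do not give lower bounds on certificate size relative to the explicit table.

Theorem 9 is not known to be tight. The best exponent for its guarantee lies between orders $\log(1/\varepsilon)$ and $\varepsilon^{-2}\log(1/\varepsilon)$. The projective tables have slope strictly above three, and we do not know whether binary tables of slope exactly three always have polynomial $0$-cores.

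## 10 Conclusion

The probes of one noiseless tree serve every budget on tables with a matched law in the sense of [1]. On general binary tables, exact optimality can depend on exponentially many probes. Optimality up to an additive constant takes $M^{\Theta(\log M)}$ in the worst case, and any fixed relative error takes polynomially many. With three answer values, even the additive guarantee can require exponentially many.

## A Proofs

### A.1 Potentials and Covers

*Proof of Lemma 3* Induct on $\mathrm{val}(x)$. Take an optimal first probe, and let $x'$ follow an answer that lowers $\Psi$ by at most one. If $x'$ has at least two live classes, then

$$\mathrm{val}(x)\ge1+\mathrm{val}(x')\ge\Psi(x')\ge\Psi(x)-1.$$

Otherwise $\Psi(x)-1\le\Psi(x')\le\max_cx(c)\le\mathrm{val}(x)$ by (1). $\square$

*Proof of Lemma 4* Minimise the total of $z\ge0$ subject to (2). The dual maximises $\|v\|_1$ over $v\in\mathbb R_{\ge0}^{\mathcal C}$ subject to $v(c)\le1$ and $v(\mathcal C\setminus f(q))\le1$. Normalising a nonzero feasible $v$ shows that $\gamma(\mathcal R)\le1/\|v\|_1$. The common optimum is therefore at most $\rho(\mathcal R)$.

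A basic optimal solution has at most $M$ nonzero values. None exceeds one, since it could otherwise be lowered. $\square$

### A.2 The Cost per Error

*Proof of Proposition 5* In this proof, $\gamma$ and $\rho$ refer to $\mathcal R$.

*Lower bound in (3).* Take a minimiser $w$ in Definition 2. Apply Lemma 3 to $\Psi(x)=\rho\sum_cw(c)x(c)$, answering with a $w$-heaviest block.

*Upper bound in (3).* We cancel conflicting answers, as in the majority algorithm of Boyer and Moore [7]. The learner keeps a real *reserve* for each probe and answer, a *debt* for each class, and a *level* $\ell$. All start at zero. Until $\ell\ge e+1$, it performs the first applicable action:

1. If two answers to one probe have positive reserves, spend the smaller amount $s$ from each and raise $\ell$ by $s$.
2. If some probe has total reserve below one, ask it and add one to the reserve of the answer received.
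3. Otherwise each probe $q$ has exactly one answer $f(q)$ with positive reserve, and that reserve is at least one. Take $z$ from Lemma 4. Spend $z(q)$ from each such reserve, add $z(c)$ to each debt, and raise $\ell$ by one.

These actions preserve three invariants:

- For each class, its debt plus the amount spent from answers excluding it is at least $\ell$.
- Total spending plus total debt is at most $\rho\ell$. For action 1 this uses $\rho\ge2$.
- Each probe has total reserve below two.

The level rises by at most one at a time, so it stays below $e+2$. The number of queries equals total spending plus total reserve, and is therefore bounded. Action 3 occurs at most $e+1$ times. Action 1 empties a reserve that only action 2 can refill. Hence the procedure terminates.

At termination, the first invariant shows that each class has no more lives than debt. By (1), finishing costs at most the total debt. The overall cost is at most $\rho(e+2)+2|\mathcal R|$.

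*Bound (4).* We use multiplicative weights [8]. Give $c$ weight $(1+\varepsilon)^{-m(c)}$, where $m(c)$ is its debt plus the number of answers that have excluded it. At each step the normalised weights have a cut or a class mass of at least $\gamma$. Ask the corresponding probe, or add one to the debt of the corresponding class.

Each step multiplies the total weight by at most $1-\gamma\varepsilon/(1+\varepsilon)$. After the number of steps in (4), the total is at most $\exp(-\varepsilon(e+1))\le(1+\varepsilon)^{-(e+1)}$. Every $m(c)$ is then at least $e+1$. As before, finishing costs at most one query per unit of debt. $\square$

### A.3 Small Budgets

*Proof of Theorem 9* It suffices to achieve a factor $1+O(\varepsilon)$ and rescale $\varepsilon$. Put $E=\varepsilon^{-2}\ln M$. By (3), $\mathrm{OPT}_{\mathcal Q}(e)\ge\rho e$. By (4), an $\varepsilon$-core from Theorem 8 achieves the factor for all $e\ge E$. We add probes separately for each integer $e<E$.

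Fix such an $e$ and an optimal tree. By (4), its depth is at most an integer $L$ with $\rho E\le L=O(\rho E)$. We use the estimate $\sum_{i\le g}\binom Li\le(3L/g)^g$, valid for $0<g\le L$.

A valid path is determined by the target and the positions of false answers. The tree therefore needs at most $LM(3L/E)^E=M^{O(\varepsilon^{-2}\log\rho)}$ probes. If $\rho\le\varepsilon^{-4}$, add them all.

Suppose instead that $\rho>\varepsilon^{-4}\ge16$. Put

$$\tau=\rho^{-1/2}\le\frac14,\qquad s=\max\Big\{1,\Big\lceil\frac{e\ln(1/\tau)}{\ln M}\Big\rceil\Big\}.$$

Simulate the tree while keeping class weights, initially one. Call the current node *skewed* if its probe has cut below $\tau$ under the normalised weights, and *balanced* otherwise. Repeat the probe, counting the answers received at this node, until one is accepted:

- At a skewed node, accept the heavier answer when it leads by one, or the lighter answer when it leads by $s$.
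- At a balanced node, accept either answer when it leads by $s$.

Pass the accepted answer to the tree. Call it *confirmed* unless it is the heavier answer at a skewed node. After a confirmed answer, multiply the weights of the excluded classes by $\tau$. Each phase ends because lies are bounded. At most $e$ accepted answers are false, so the tree names the target.

*Number of confirmations.* At most $e/s\le2\log_\rho M$ confirmed answers are false. The target's weight thus stays at least $1/M$, and the total weight falls by a factor of at most $M^2$.

A confirmation at a balanced node multiplies the total by at most $1-\tau(1-\tau)$. At a skewed node the multiplier is at most $2\tau\le\rho^{-1/4}$. Both multipliers are at most $\exp(-\tau/2)$. There are therefore at most $4\tau^{-1}\ln M$ confirmations, of which at most $8\log_\rho M$ occur at skewed nodes.

*Number of queries.* At each node, pair every rejected answer with a copy of the accepted one. Each pair contains a lie, so there are at most $e$ pairs overall. The simulation exceeds the depth of the tree by at most

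$$2e+4(s-1)\tau^{-1}\ln M\le2e+2e\sqrt\rho\,\ln\rho=O(\rho^{3/4}e)=O(\varepsilon\rho e).$$

*Number of distinct probes.* The accepted answers determine the weights. Predict the heavier answer at each skewed node and the true answer at each balanced node. The accepted answer differs from this prediction at most $g=10\log_\rho M\le L$ times. The target and the positions of these differences determine the path.

Since $L/g=\rho^{O(1)}$, the simulation uses at most $LM(3L/g)^g=M^{O(1)}$ distinct probes. Add these. Taking the union over the at most $E+1$ budgets proves the theorem. $\square$
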